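# A SHORT COMPLEXITY PROOF FOR A PREDICTOR-CORRECTOR INTERIOR-POINT ALGORITHM WHOSE AET FUNCTION HAS AN INFLECTION POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illés, Rigó and Török proposed a predictor-corrector interior-point algorithm for $P_*(\kappa)$-linear complementarity problems, based on the algebraically equivalent transformation (AET) with $\varphi(t)=t^2-t+\sqrt t$. We give a short, self-contained proof of their complexity theorem. It uses one estimate for a Newton step, applied to both the corrector and the predictor, and two elementary inequalities in one variable. As in the original result, the starting point must be strictly feasible and close to the central path. The proof covers all proximity parameters $0<\tau\le 1/(36+8\kappa)$ and update parameters $0<\theta\le\sqrt{\tau/((1+2\kappa)n)}$, which include those of the original analysis. For $\theta$ of order $1/((1+\kappa)\sqrt n)$, it gives the bound of $\mathcal O\big((1+\kappa)\sqrt n\log\frac{3n\mu^0}{2\varepsilon}\big)$ iterations.

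**Keywords.** Algebraically equivalent transformation; Complexity analysis; Interior-point algorithm; Linear complementarity problems; Predictor-corrector.

**2020 Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

Linear complementarity problems (LCPs) express the optimality conditions of linear and quadratic programs, as well as many equilibrium models, see [3]. The general problem is NP-complete [2]. For $P_*(\kappa)$-matrices, Kojima et al. [10] developed interior-point algorithms (IPAs) whose complexity is polynomial in $\kappa$ and in the size of the problem.

A predictor-corrector (PC) IPA alternates between reducing the duality gap and restoring centrality. The method of Mizuno, Todd and Ye [15] for linear programming needs one step of each kind per iteration, and Miao [14] carried it over to $P_*(\kappa)$-LCPs. Darvay [4] obtained further search directions by transforming the centering equation before linearizing it. This *algebraically equivalent transformation* (AET) technique underlies the PC IPAs in [1, 5, 6].

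Illés, Rigó and Török [8] studied a class of AET functions containing $\varphi(t)=t^2-t+\sqrt t$. In [9], they built a PC IPA on this function. Their main result [9, Theorem 5.6 and Corollary 5.7] states that, for suitable parameters and a well-centered strictly feasible start, the algorithm is well defined and needs $\mathcal O\big((10+4\kappa)\sqrt n\log\frac{3n\mu^0}{2\varepsilon}\big)$ iterations. Their proof, the only one known to us, has thirteen lemmas, four of which are quoted from [5, 8].

Two recent papers treat related algorithms. Lee and Yun [11] analysed infeasible full-Newton step methods for the class of [8]. Ma, Végh and Vladu [12] used an operator norm characterization of $P_*(\kappa)$-matrices to give a simple analysis of a Newton method without AET, and they also improved its dependence on $\kappa$.

In this paper, we reprove the main result of [9] directly from the definition of a $P_*(\kappa)$-matrix. We view the corrector and the predictor as the same Newton step with different right-hand sides, and measure the outcome of both by the classical distance $\|\mathbf{xs}/\mu-\mathbf e\|$. One bound on this distance gives strict feasibility, proximity and the duality gap together. In contrast to [9], the AET proximity measure is never estimated between the two steps. This removes the conversions to and from that measure at the intermediate point, along with the separate feasibility lemmas, duality gap lemmas and parameter lemmas. Scaled directions are not needed either.

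The ingredients have known sources. The product estimate (4.2) is standard, see [10, Lemma 3.4] and [7]. Our sign argument for positivity appears for linear programming in Mehlhorn and Saxena [13, Claim 5], who also present an unscaled $\ell_1$-norm argument due to Karrenbauer. The classical distance is the one used in [14, 15]. The inequalities of Lemma 4.2 are variants of two conditions defining the class in [8], and of (4.15) and (4.11) in [9], where the factorization we use also occurs. We relax the constant in the first and restrict the range of the second, so that both can be checked by hand. Our contribution is the reduction of the whole analysis to these facts, all of which are proved below.

Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 analyses one iteration, Section 5 derives the iteration bound, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Linear complementarity problems and $P_*(\kappa)$-matrices

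Products, quotients and functions of vectors are taken componentwise. We write $\mathbf e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for $\mathbf x,\mathbf s\in\mathbb R^n$ with

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x,\mathbf s\ge\mathbf 0,\qquad \mathbf{xs}=\mathbf 0.$$

Its set of strictly feasible points is

$$\mathcal F^+=\{(\mathbf x,\mathbf s): -M\mathbf x+\mathbf s=\mathbf q,\ \mathbf x,\mathbf s>\mathbf 0\}.$$

From now on, $M$ is a $P_*(\kappa)$-matrix for a given $\kappa\ge0$. This means that, for every $\mathbf u\in\mathbb R^n$, the vector $\mathbf y=\mathbf u\,(M\mathbf u)$ satisfies

$$\sum_{y_i<0}|y_i|\le(1+4\kappa)\sum_{y_i>0}y_i. \tag{2.1}$$

### 2.2. Algebraically equivalent transformation technique

Each search direction at a point $(\mathbf x,\mathbf s)\in\mathcal F^+$ will solve a Newton system

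$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\,\Delta\mathbf x+\mathbf x\,\Delta\mathbf s=\mathbf h \tag{2.2}$$

for some $\mathbf h\in\mathbb R^n$. For $\mu>0$, the AET technique rewrites the centering equation $\mathbf{xs}=\mu\mathbf e$ as $\varphi(\mathbf{xs}/\mu)=\varphi(\mathbf e)$. Linearization gives (2.2) with right-hand side

$$\mathbf a_\varphi=\mu\,\frac{\varphi(\mathbf e)-\varphi(\mathbf v^2)}{\varphi'(\mathbf v^2)},\qquad\text{where }\ \mathbf v=\sqrt{\frac{\mathbf{xs}}{\mu}}.$$

### 2.3. The function $\varphi(t)=t^2-t+\sqrt t$

For $t>0$, put

$$A(t)=1+t^2+t^3,\qquad B(t)=4t^3-2t+1,\qquad f(t)=\frac{(1-t)A(t)}{B(t)}.$$

The denominator is positive, since $B(t)=t+(1+t)(2t-1)^2$. For our function, $\varphi(1)-\varphi(t^2)=(1-t)A(t)$ and $\varphi'(t^2)=B(t)/(2t)$. Hence

$$\mathbf a_\varphi=2\mu\,\mathbf v f(\mathbf v). \tag{2.3}$$

The proximity measure and the neighbourhood of [9, (3.3) and (3.4)] are

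$$\delta(\mathbf x,\mathbf s,\mu)=\|f(\mathbf v)\|,\qquad \mathcal N_2(\tau,\mu)=\{(\mathbf x,\mathbf s)\in\mathcal F^+:\delta(\mathbf x,\mathbf s,\mu)\le\tau\}.$$

## 3. The predictor-corrector interior-point algorithm

We state Algorithm 1 of [9] in the original variables. The scaled systems used there arise from (2.2) by the substitution $\mathbf d_x=\mathbf v\Delta\mathbf x/\mathbf x$, $\mathbf d_s=\mathbf v\Delta\mathbf s/\mathbf s$, so the iterates are the same.

### 3.1. Corrector step

Let $(\Delta^c\mathbf x,\Delta^c\mathbf s)$ solve (2.2) at $(\mathbf x,\mathbf s)$ with $\mathbf h=\mathbf a_\varphi$, and set

$$\mathbf x^+=\mathbf x+\Delta^c\mathbf x,\qquad \mathbf s^+=\mathbf s+\Delta^c\mathbf s. \tag{3.1}$$

### 3.2. Predictor step

Let $(\Delta^p\mathbf x,\Delta^p\mathbf s)$ solve (2.2) at $(\mathbf x^+,\mathbf s^+)$ with $\mathbf h=-\frac12\mathbf x^+\mathbf s^+$, and set

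$$\mathbf x^p=\mathbf x^++\theta\Delta^p\mathbf x,\qquad \mathbf s^p=\mathbf s^++\theta\Delta^p\mathbf s,\qquad \mu^p=\Big(1-\frac\theta2\Big)\mu. \tag{3.2}$$

By linearity, this is a full Newton step with $\mathbf h=-\frac\theta2\mathbf x^+\mathbf s^+$.

> **Algorithm 1: The PC IPA of [9]**
>
> *Input:* $\varepsilon>0$, $\tau>0$, $0<\theta<1$, and $(\mathbf x^0,\mathbf s^0)\in\mathcal N_2(\tau,\mu^0)$, where $\mu^0=(\mathbf x^0)^T\mathbf s^0/n$.
>
> Set $k:=0$. **While** $(\mathbf x^k)^T\mathbf s^k>\varepsilon$ **do**
>
> 1. compute $(\mathbf x^+,\mathbf s^+)$ from $(\mathbf x^k,\mathbf s^k,\mu^k)$ by (3.1);
> 2. compute $(\mathbf x^p,\mathbf s^p,\mu^p)$ by (3.2);
> 3. set $(\mathbf x^{k+1},\mathbf s^{k+1},\mu^{k+1}):=(\mathbf x^p,\mathbf s^p,\mu^p)$ and $k:=k+1$.

We call the algorithm *well defined* if all its Newton systems have unique solutions, both steps always end in $\mathcal F^+$, and every iterate $(\mathbf x^k,\mathbf s^k)$ lies in $\mathcal N_2(\tau,\mu^k)$. We assume $\varepsilon<n\mu^0$, since otherwise no iteration is performed.

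## 4. Analysis of the predictor-corrector algorithm

We begin with a Newton step for an arbitrary right-hand side.

**Lemma 4.1.** *Let $(\mathbf x,\mathbf s)\in\mathcal F^+$, $\mathbf h\in\mathbb R^n$ and $\nu>0$. Then (2.2) has a unique solution, and $\mathbf x'=\mathbf x+\Delta\mathbf x$, $\mathbf s'=\mathbf s+\Delta\mathbf s$ satisfy*

$$\|\mathbf x'\mathbf s'-\nu\mathbf e\|\le\eta:=\|\mathbf{xs}+\mathbf h-\nu\mathbf e\|+\frac{1+2\kappa}{2}\sum_{i=1}^n\frac{h_i^2}{x_is_i}. \tag{4.1}$$

*If $\eta<\nu$, then $(\mathbf x',\mathbf s')\in\mathcal F^+$.*

*Proof.* Take any solution of (2.2) and put $\mathbf y=\Delta\mathbf x\,\Delta\mathbf s=\Delta\mathbf x\,(M\Delta\mathbf x)$. We have $h_i^2=(s_i\Delta x_i+x_i\Delta s_i)^2\ge4x_is_iy_i$, so (2.1) gives

$$\|\mathbf y\|\le\sum_{i=1}^n|y_i|\le(2+4\kappa)\sum_{y_i>0}y_i\le\frac{1+2\kappa}{2}\sum_{i=1}^n\frac{h_i^2}{x_is_i}. \tag{4.2}$$

If $\mathbf h=\mathbf 0$, then $\mathbf y=\mathbf 0$. In that case $s_i\Delta x_i$ and $x_i\Delta s_i$ have zero sum and zero product, so both vanish. The square system (2.2) is therefore nonsingular. For any $\mathbf h$, (4.1) follows from (4.2) and the identity $\mathbf x'\mathbf s'=\mathbf{xs}+\mathbf h+\mathbf y$.

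If $\eta<\nu$, then $\mathbf x'\mathbf s'$ and $\mathbf{xs}+\mathbf h$ are at distance less than $\nu$ from $\nu\mathbf e$, so both are positive. Thus $s_ix_i'$ and $x_is_i'$ have a positive product and the positive sum $2x_is_i+h_i$. Hence $\mathbf x',\mathbf s'>\mathbf 0$. The first equation of (2.2) gives $-M\mathbf x'+\mathbf s'=\mathbf q$. □

The next lemma contains all that we need about $f$.

**Lemma 4.2.** *Let $t>0$. Then*

*i. $|t^2+2tf(t)-1|\le16f(t)^2$;*

*ii. $|f(t)|\le|t^2-1|$, provided that $t^2\ge\frac34$.*

*Proof.* i. Write $A=A(t)$, $B=B(t)$ and $C=2t^3+4t^2+2t-1$. Expanding gives

$$2tA-(1+t)B=-2t^4-2t^3+2t^2+3t-1=(1-t)C.$$

Multiplying by $(1-t)/B$, we obtain

$$t^2+2tf(t)-1=\frac{(1-t)^2C}{B}=\frac BA\cdot\frac CA\cdot f(t)^2.$$

Clearly $0<B\le4A$. Also $|C|\le4A$, because $C>-1$ and $4A-C=2(1+t^3-t)+3>0$.

ii. If $t^2\ge\frac34$, then $(1+t)B-A=t^2(4t^2-3)+t(3t^2-1)\ge0$. Hence $|f(t)|=|1-t|\,A/B\le|1-t|(1+t)$. □

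Two applications of Lemma 4.1 now cover a whole iteration.

**Lemma 4.3.** *Suppose that*

$$0<\tau\le\frac1{36+8\kappa},\qquad 0<\theta\le\sqrt{\frac{\tau}{(1+2\kappa)n}}. \tag{4.3}$$

*If $(\mathbf x,\mathbf s)\in\mathcal N_2(\tau,\mu)$, then $(\mathbf x^+,\mathbf s^+)$ and $(\mathbf x^p,\mathbf s^p)$ are uniquely determined points of $\mathcal F^+$, and*

$$\delta(\mathbf x^p,\mathbf s^p,\mu^p)\le\Big\|\frac{\mathbf x^p\mathbf s^p}{\mu^p}-\mathbf e\Big\|\le\tau. \tag{4.4}$$

*Proof.* For the corrector step, apply Lemma 4.1 with $\mathbf h=2\mu\mathbf vf(\mathbf v)$ and $\nu=\mu$. Using $\mathbf{xs}=\mu\mathbf v^2$, Lemma 4.2.i and $\|f(\mathbf v)^2\|\le\|f(\mathbf v)\|^2\le\tau^2$, we get

$$\eta=\mu\|\mathbf v^2+2\mathbf vf(\mathbf v)-\mathbf e\|+(2+4\kappa)\mu\|f(\mathbf v)\|^2\le(18+4\kappa)\tau^2\mu\le\frac{\tau\mu}2<\mu.$$

Hence $(\mathbf x^+,\mathbf s^+)\in\mathcal F^+$ and $\|\mathbf x^+\mathbf s^+-\mu\mathbf e\|\le\tau\mu/2$. In particular, $(\mathbf x^+)^T\mathbf s^+\le2n\mu$.

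For the predictor step, apply Lemma 4.1 at $(\mathbf x^+,\mathbf s^+)$ with $\mathbf h=-\frac\theta2\mathbf x^+\mathbf s^+$ and $\nu=\mu^p$. Since $(1+2\kappa)n\theta^2\le\tau$ and $\mu\le2\mu^p$, this time

$$\eta=\Big(1-\frac\theta2\Big)\|\mathbf x^+\mathbf s^+-\mu\mathbf e\|+\frac{(1+2\kappa)\theta^2}{8}(\mathbf x^+)^T\mathbf s^+\le\frac{\tau\mu^p}2+\frac{\tau\mu}4\le\tau\mu^p<\mu^p.$$

Hence $(\mathbf x^p,\mathbf s^p)\in\mathcal F^+$ and the second inequality of (4.4) holds. It implies $x_i^ps_i^p/\mu^p\ge1-\tau\ge\frac34$ for all $i$, so Lemma 4.2.ii gives the first. □

## 5. Complexity bound

**Theorem 5.1.** *Let $M$ be a $P_*(\kappa)$-matrix and let $\tau,\theta$ satisfy (4.3). Let $(\mathbf x^0,\mathbf s^0)\in\mathcal N_2(\tau,\mu^0)$ and $0<\varepsilon<n\mu^0=(\mathbf x^0)^T\mathbf s^0$. Then Algorithm 1 is well defined, and it returns a point $(\mathbf x,\mathbf s)\in\mathcal F^+$ with $\mathbf x^T\mathbf s\le\varepsilon$ after at most*

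$$\left\lceil\frac2\theta\log\frac{(1+\tau)n\mu^0}{\varepsilon}\right\rceil \tag{5.1}$$

*iterations.*

*Proof.* The algorithm is well defined by Lemma 4.3 and induction. For $k\ge1$, (4.4) gives $x_i^ks_i^k\le(1+\tau)\mu^k$ for all $i$. Therefore

$$(\mathbf x^k)^T\mathbf s^k\le(1+\tau)n\mu^0\Big(1-\frac\theta2\Big)^k\le(1+\tau)n\mu^0\exp\Big(-\frac{k\theta}2\Big),$$

which is at most $\varepsilon$ once $k$ reaches (5.1). □

Theorem 5.6 and Corollary 5.7 of [9] follow, together with the explicit iteration count of [9, Lemma 5.5].

**Corollary 5.2.** *In Theorem 5.1, replace (4.3) by either of the following conditions:*

*i. $\tau=\frac1{2r(10+4\kappa)}$ and $0<\theta\le\frac1{q(10+4\kappa)\sqrt n}$, where $r\ge2$ and $q\ge\frac52r$;*

*ii. $0<\tau\le\frac1{40+16\kappa}$ and $0<\theta\le\frac{4\tau}{5\sqrt n}$.*

*Then Algorithm 1 is well defined and reaches $\mathbf x^T\mathbf s\le\varepsilon$ within $\big\lceil\frac2\theta\log\frac{3n\mu^0}{2\varepsilon}\big\rceil$ iterations. For $\theta=\frac1{q(10+4\kappa)\sqrt n}$ with $q$ fixed, this number is*

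$$\mathcal O\Big((10+4\kappa)\sqrt n\,\log\frac{3n\mu^0}{2\varepsilon}\Big).$$

*Proof.* Condition i implies condition ii. Under condition ii, $\tau\le\frac1{36+8\kappa}$ and $(1+2\kappa)n\theta^2\le(1+2\kappa)\tau^2\le\tau$. Thus Theorem 5.1 applies, and $1+\tau\le\frac32$. □

This completes the proof. The following remarks compare the statements with their wording in [9].

**Remark 5.3.** The hypotheses in [9] bound $\theta$ only from above, so the constant in the $\mathcal O$-bound has to be read as depending on the choice of $\theta$, as it does in [9, Lemma 5.5]. This cannot be avoided. By (4.4), $(\mathbf x^k)^T\mathbf s^k\ge(1-\tau)n\mu^k\ge(1-\tau)n\mu^0\exp(-k\theta)$, so at least $\frac1\theta\log\frac{(1-\tau)n\mu^0}{\varepsilon}$ iterations are performed.

**Remark 5.4.** Theorem 5.6 of [9] is printed with $q\ge\frac52n$, while the results from which it is deduced assume $q\ge\frac52r$. We take the former to be a misprint. Strict feasibility and the iteration bound nevertheless hold under the printed condition, and even for all $q\ge1$ and $r\ge2$. Indeed, $(36+8\kappa)(1+2\kappa)<(10+4\kappa)^2$, so (4.3) holds for $\bar\tau=\frac1{36+8\kappa}$ and every $0<\theta\le\frac1{(10+4\kappa)\sqrt n}$. The algorithm uses $\tau$ only in its starting condition, so we may apply Theorem 5.1 with $\bar\tau\ge\tau$.

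Staying in the smaller neighbourhood $\mathcal N_2(\tau,\mu^k)$ does require a link between $q$ and $r$. For $n=1$, $M=1$ and $x^0=s^0=\mu^0=1$, we get $x^1s^1=(1-\theta/4)^2\ne\mu^1$. With $\theta$ fixed, $\delta(x^1,s^1,\mu^1)$ therefore exceeds $\tau$ for large $r$.

## 6. Conclusion

We proved the complexity theorem of Illés, Rigó and Török for the same algorithm, proximity measure and starting points, using one Newton step estimate and two scalar inequalities. The $P_*(\kappa)$ property enters only in (4.2), and the particular form of $f$ only in Lemma 4.2. The argument also admits the update parameter $\theta=\frac1{(10+4\kappa)\sqrt n}$ when $\tau=\frac1{36+8\kappa}$. This is five times the largest value allowed by [9, Corollary 5.7].

## References

[1] X. Chi, Y. Yang, and J.-S. Chen, A novel corrector-predictor interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems based on an AET function, Optimization (2026), https://doi.org/10.1080/02331934.2026.2642344.

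[2] S.-J. Chung, NP-completeness of the linear complementarity problem, J. Optim. Theory Appl. 60 (1989) 393-399.

[3] R.W. Cottle, J.-S. Pang, and R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[4] Zs. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (2003) 51-92.

[5] Zs. Darvay, T. Illés, J. Povh, and P.R. Rigó, Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction, SIAM J. Optim. 30 (2020) 2628-2658.

[6] Zs. Darvay and P.R. Rigó, New predictor-corrector algorithm for symmetric cone horizontal linear complementarity problems, J. Optim. Theory Appl. (2022), https://doi.org/10.1007/s10957-022-02078-z.

[7] T. Illés, M. Nagy, and T. Terlaky, Polynomial interior point algorithms for general linear complementarity problems, Algorithmic Oper. Res. 5 (2010) 1-12.

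[8] T. Illés, P.R. Rigó, and R. Török, Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of AET functions, J. Optim. Theory Appl. (2023), https://doi.org/10.1007/s10957-023-02232-1.

[9] T. Illés, P.R. Rigó, and R. Török, New predictor-corrector interior-point algorithm with AET function having inflection points, Commun. Optim. Theory 2024 (2024) 11, https://doi.org/10.23952/cot.2024.11.

[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[11] J. Lee and S. Yun, Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations, arXiv:2612.43763.

[12] H. Ma, L.A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

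[13] K. Mehlhorn and S. Saxena, A still simpler way of introducing the interior-point method for linear programming, arXiv:1510.03339.

[14] J. Miao, A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem, Math. Program. 69 (1995) 355-368.

[15] S. Mizuno, M.J. Todd, and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math. Oper. Res. 18 (1993) 964-981.
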